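# Letting the Radius Grow Back: Optimal Stochastic Subgradient Methods under Local Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated stochastic subgradient methods exploit a local growth condition by halving a search radius on a fixed schedule. With $K$ halvings and condition number $\kappa$, they use $O(\kappa^2K\log(K/\delta))$ iterations to reach confidence $1-\delta$. We ask what is gained if the radius may also grow back. We show that the complexity becomes $\Theta(\kappa^2(K+\log(1/\delta)))$, independently of the dimension, and we determine the minimax complexity for arbitrary growth profiles up to an absolute constant. On sharp problems, the expected error therefore decays as $e^{-\Omega(T/\kappa^2)}$, although the noise does not vanish at the solution. In contrast, a method whose output is a predetermined linear combination of subgradients cannot do better than $e^{-O(\sqrt T/\kappa)}$. When the solution is unique, we also attain the optimal complexity, up to an additive logarithmic overhead, without knowing the growth, the initial gap, the accuracy or the confidence. This variant lets all parameter guesses share a single sequence of queries, chosen as weighted geometric medians.

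## 1. Introduction

We study the problem
$$\min_{w\in\mathcal K}F(w)=\mathrm E_\xi[f(w;\xi)],\tag{1}$$
where $\mathcal K\subseteq\mathbb R^d$ is closed and convex, and $f(\cdot;\xi)$ is convex with subgradients of norm at most $G$. Let $\mathcal K_*$ be the optimal set and $F_*$ the optimal value. Write $\Delta(w)=F(w)-F_*$, and let $\operatorname{dist}(w)$ be the Euclidean distance from $w$ to $\mathcal K_*$.

Xu, Lin and Yang (2016) accelerated the stochastic subgradient (SSG) method under the local growth condition (LGC)
$$\operatorname{dist}(w)\le c\,\Delta(w)^\theta\quad\text{whenever }\Delta(w)\le\epsilon,\tag{2}$$
with $\theta\in(0,1]$. Let $\epsilon_0$ bound the initial gap, and put $K=\lceil\log_2(\epsilon_0/\epsilon)\rceil$ and $\kappa=\max\{1,cG/\epsilon^{1-\theta}\}$. Their method ASSG-c runs $K$ stages of SSG, halving the step size and the radius of a constraint ball after each stage. Its parameters prescribe
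$$O\big(\kappa^2K\log(K/\delta)\big)\tag{3}$$
iterations for an $O(\epsilon)$-optimal point with probability $1-\delta$.

The product in (3) arises because a halving is never undone. One unlucky stage can put the solution out of reach, so every stage must be run at full confidence. This matters most for sharp problems ($\theta=1$), where (3) is usually called linear convergence. To control the expected error, $\delta$ must be about $\epsilon$. The cost then becomes $\log^2(1/\epsilon)$, which is a rate of $e^{-\sqrt T}$ rather than $e^{-T}$.

*Is this loss caused by the noise, or by the decision that the radius only shrinks?* We show that the noise is not the cause. The results are as follows.

- In Section 4, we give a backtracking method, ASSG-b, with complexity $O(\kappa^2(K+\log(1/\delta)))$ for any optimal set. For $\theta=1$ it converges linearly in expectation. If the condition number at level $2^k\epsilon$ is $\kappa_k$, the complexity improves to $O(\sum_k\kappa_k^2+\kappa_0^2\log(1/\delta))$.
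- In Section 5, we give an anytime method, ASSG-m, whose only problem parameter is $G$. For problems with a unique solution it nearly attains this bound for every $\epsilon$ and $\delta$. For $\theta=1$ it converges linearly almost surely.
- In Section 6, we prove that the bound of Section 4 is optimal for every profile whose entries exceed an absolute constant. We also prove that (3) is a lower bound for all linear methods, a class that contains unconstrained SSG with any predetermined step sizes, momentum, averaging and restarts.
- In Section 7, we apply the results to risk minimization.

## 2. Related Work

Under strong convexity, uniform convexity or global growth with $\theta<1$, the cost of a restarted method is dominated by its last stages, and optimal rates in $\epsilon$ are known (Hazan and Kale, 2011; Ramdas and Singh, 2013; Juditsky and Nesterov, 2014). Under local growth, or when $\theta=1$, all stages cost the same. Davis, Drusvyatskiy and Charisopoulos (2019) obtained the bound (3) for sharp problems with only a second moment assumption, and extended it to weakly convex losses. Law, Walton and Yang (2022) analyzed step decay through exponential concentration. An early preprint of Yang and Lin (2015) announced linear convergence of restarted SSG on polyhedral problems; Theorem 4 shows that this cannot hold in expectation. We know of no earlier dimension-free bound for this setting that is additive in $K$ and $\log(1/\delta)$.

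In one dimension, additive bounds and geometric convergence are classical for noisy bisection (Horstein, 1963; Burnashev and Zigangirov, 1974; Karp and Kleinberg, 2007; Waeber, Frazier and Henderson, 2013). We borrow the backtracking random walk from Feige et al. (1994). Vakili and Zhao (2019) used such a walk for univariate convex optimization. Radii that move in both directions are standard in stochastic trust-region methods (Blanchet et al., 2019). The distance travelled by SSG was used to test a step size by Pesme, Dieuleveut and Flammarion (2020) and by Carmon and Hinder (2022). Foster et al. (2019) derived optimization lower bounds from noisy binary search. Theorem 3 uses a version of that problem with a different bias at each scale.

For unknown growth, the methods of Juditsky and Nesterov (2014) and Liu et al. (2018) cover $\theta\le1/2$ and lose a factor $\log T$. Carmon and Hinder (2022) reduce the loss to doubly logarithmic factors under strong convexity. Jiang, Tang and Zhang (2026) treat exact oracles. Sharing one gradient among many learning rates is the idea of MetaGrad (van Erven and Koolen, 2016). Choosing a point at which a pool of bettors cannot gain is defensive forecasting (Vovk, Takemura and Shafer, 2005), and weighted medians are the usual queries in noisy graph search (Emamjomeh-Zadeh, Kempe and Singhal, 2016). Our output rule adapts the majority ball of Nemirovsky and Yudin (1983).

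## 3. Preliminaries

In one iteration, a method queries a point $w_t\in\mathcal K$ and observes only $g_t=\partial f(w_t;\xi_t)$, where $\xi_t$ is a fresh sample.

**Assumption 1.** The set $\mathcal K_*$ is nonempty, $\Delta(w_0)\le\epsilon_0$, and $\|\partial f(w;\xi)\|\le G$.

From now on we divide $f$ by $G$, so that $G=1$. We take $\epsilon\le\epsilon_0/2$ and write $x^+=\max\{x,0\}$. Following Yang and Lin (2018), let
$$B_e=\sup\{\operatorname{dist}(w):w\in\mathcal K,\ \Delta(w)\le e\}.$$
The next lemma is a form of their key inequality.

**Lemma 1.** If $B_e\le\kappa e$, then $\operatorname{dist}(w)\le\kappa\max\{e,\Delta(w)\}$ for all $w\in\mathcal K$.

*Proof.* Suppose $\Delta(w)>e$, and let $u$ be the solution closest to $w$. The point $u+\frac e{\Delta(w)}(w-u)$ has gap at most $e$. Its distance from $\mathcal K_*$ is $e\operatorname{dist}(w)/\Delta(w)$, and this is at most $\kappa e$. ∎

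Put $e_k=2^k\epsilon$. A *growth profile* is a sequence $\kappa_0\ge\dots\ge\kappa_K\ge1$ with $\kappa_{k+1}\ge\kappa_k/2$. A problem *obeys* the profile if $B_{e_k}\le\kappa_ke_k$ for every $k$. Define
$$N=\sum_{k=0}^K\kappa_k^2+\kappa_0^2\log(1/\delta).\tag{4}$$

**Remark:** The radius $B_e$ is nondecreasing, and $B_e/e$ is nonincreasing by Lemma 1. Thus every problem with $B_\epsilon<\infty$ obeys the profile $\kappa_k=\max\{1,B_{e_k}/e_k\}$. The LGC (2) gives the constant profile $\kappa_k=\kappa$.

## 4. An Accelerated Method with Backtracking

### 4.1 A stage that can reject its radius

Both of our methods use the following subroutine. We fix $A=10^6$ and $C_0=400A^8$. These constants are chosen to make the inequalities easy to check, and are far from optimized.

> **Algorithm 1: Stage$(v,D,n,\ell)$**, where $v\in\mathcal K$, $\ell\ge1$ and $n\ge4\ell$
>
> 1. Set $\gamma=1/\sqrt{n\ell}$, $x_1=v$ and $P_0=0$.
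> 2. For $t=1,\dots,n$, receive a query $w_t$ and its answer $g_t$, and set
> $$\omega_t=\frac{D}{\sqrt{D^2+\|w_t-x_t\|^2}},\qquad x_{t+1}=\Pi_{\mathcal K}[x_t-\gamma D\omega_tg_t],\qquad P_t=P_{t-1}+\frac{\gamma\omega_t}D\langle g_t,w_t-x_t\rangle.$$
> If $\|x_{t+1}-v\|>AD$ or $P_t<-41A$, abort and **reject**.
> 3. Put $\Omega=\sum_t\omega_t$ and $\bar w=\sum_t\omega_tw_t/\Omega$. **Accept** $\bar w$ if $\Omega\ge n/(4A)$ and $\|\bar w-v\|\le AD$. Otherwise **reject**.

The queries may depend on the past in any way. The final value $P$ of $P_t$ is the *payoff* of the stage.

In this section all stages are *self-driven*, meaning that $w_t=x_t$. Then $\omega_t=1$ and $P=0$. Such a stage is ordinary SSG with a constant step, and it rejects exactly when an iterate leaves the ball of radius $AD$ around $v$.

Call a stage *valid for $\kappa$* if
$$n\ge C_0\kappa^2\ell\qquad\text{and}\qquad\operatorname{dist}(w)\le\max\{D/2,\kappa\Delta(w)\}\quad\text{for all }w\in\mathcal K.$$

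**Lemma 2.** Consider a stage valid for $\kappa$. There is an event, on which we call the stage *unlucky*, whose probability given the past is at most $e^{-800\ell}$. Call the stage *regular* if it is not unlucky and $P\le A^2/4$. A regular stage has the following properties.

- **(a)** If it accepts, then $\operatorname{dist}(\bar w)\le D/2$ and $\Delta(\bar w)\le D/(2\kappa)$.
- **(b)** If $\operatorname{dist}(v)\le D$, then it does not abort, and $\sum_t\omega_t\Delta(w_t)\le nD/(40A^2\kappa)$. In particular, it accepts if it is self-driven.
- **(c)** If $\operatorname{dist}(v)\le D$ and $\mathcal K_*=\{w_*\}$, then it accepts, at least $0.9n$ queries lie within $D/2$ of $w_*$, and $\omega_t\ge1/(2A)$ for every query within $5D/2$ of $w_*$.

**Remark:** Part (a) makes no assumption on $v$. A stage whose radius is much too small will therefore reject it, and this is what allows earlier mistakes to be repaired. The proof is in Appendix A.

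### 4.2 The backtracking variant (ASSG-b)

The method moves between integer levels. Going down halves the radius until level zero is reached. Below level zero, it doubles the length of the stage instead.

> **Algorithm 2: ASSG-b$(w_0,\kappa,\epsilon,K,\delta)$**
>
> 1. Set $n=\lceil C_0\kappa^2\rceil$ and $I=\lceil\log_2(K+\log(1/\delta))\rceil$. For $k\in\mathbb Z$, let $D_k=2^{k^++1}\kappa\epsilon$ and $\ell_k=2^{(-k)^+}$. Start with $v=w_0$ and $k=K$.
> 2. While $k\ge-I$, run the self-driven Stage$(v,D_k,n\ell_k,\ell_k)$. If it accepts, set $v\leftarrow\bar w$ and $k\leftarrow k-1$. If it rejects, set $k\leftarrow k+1$.
> 3. Return $v$. If the next stage would take the total beyond $7\cdot2^In$ iterations, return $v$ at once.

**Theorem 1.** Suppose Assumption 1 holds, $\kappa\ge1$, $B_\epsilon\le\kappa\epsilon$ and $\epsilon_0\le2^K\epsilon$. Then ASSG-b uses $O(\kappa^2(K+\log(1/\delta)))$ iterations, and its output satisfies $\Delta(v)\le\epsilon$ with probability at least $1-\delta$.

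**Remark:** At positive levels the stage length does not depend on $\delta$. Many of these stages may be unlucky, and the proof charges the cost of each repair to the stage that caused it.

*Proof.* The iteration bound follows from Step 3. We analyze the run without this limit and show that, with probability $1-\delta$, it ends correctly within the limit. Every stage is valid by Lemma 1. Since $P=0$, a stage is irregular only if it is unlucky.

Let $h(v)$ be the least $j\ge-I-1$ with $\operatorname{dist}(v)\le D_j$. For $m\ge k$, put
$$U(k,m)=\sum_{j=k}^{m-1}\ell_j+\sum_{j=-I}^m\ell_j,\qquad V=U\big(k,\max\{k,h(v)\}\big).$$
Thus $nV$ is the cost of climbing until the radius is large enough and then descending to the end. The function $U$ increases with $m$. Let $V'$ be the value of $V$ after a stage at level $k$.

- A regular acceptance gives $h(\bar w)\le k-1$ by Lemma 2(a). Hence $V'=U(k,k)-\ell_k\le V-\ell_k$.
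- A regular rejection implies $h(v)>k$ by Lemma 2(b). Hence $V'=V-\ell_k$.
- Any rejection gives $V'\le V+\ell_{k+1}\le V+\ell_k$.
- Consider any acceptance, and let $m=\max\{k,h(v)\}$. Then $\operatorname{dist}(\bar w)\le(A+1)D_m\le D_{m^++20}$. Since $U(k,m^+)\le U(k,m)+3\ell_k$, we get
$$V'\le U(k,m^+)+\ell_{k-1}+40\le V+45\ell_k.$$

Let $\lambda_s$ be the value of $\ell$ in stage $s$, and let $\iota_s$ indicate that this stage is irregular. We have shown that
$$V_s\le V_{s-1}-\lambda_s+50\lambda_s\iota_s.$$
Given the past, $\exp(\lambda_s(100\iota_s-1))$ has expectation at most $e^{-\lambda_s}(1+e^{-700\lambda_s})\le1$. By the maximal inequality for nonnegative supermartingales,
$$Z=\sup_{S\ge0}\sum_{s\le S}\lambda_s(100\iota_s-1)\quad\text{satisfies}\quad\Pr(Z\ge z)\le e^{-z}.$$
For every $S$ we therefore have
$$0\le V_S\le V_0-\frac12\sum_{s\le S}\lambda_s+\frac Z2.\tag{5}$$

Lemma 1 gives $h(w_0)\le K$, so $V_0=K+2^{I+1}-1\le3\cdot2^I$. With probability at least $1-\delta$, we have $Z\le\log(1/\delta)\le2^I$. On this event, (5) gives $\sum_s\lambda_s\le7\cdot2^I$, so the run ends within the limit.

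The last stage is an acceptance at level $-I$. If it were irregular, then $Z\ge100\cdot2^I-7\cdot2^I$, a contradiction. Lemma 2(a) now gives $\Delta(v)\le D_{-I}/(2\kappa)=\epsilon$. ∎

**Corollary 1.** With $\delta=(2^{K+2}\kappa)^{-2}$, ASSG-b achieves $\mathrm E\,\Delta(v)\le2\epsilon$ in $O(\kappa^2\log(\kappa\epsilon_0/\epsilon))$ iterations. Hence, for $\theta=1$, a budget of $T$ iterations gives expected error $O(\kappa\epsilon_0)\,e^{-\Omega(T/\kappa^2)}$.

*Proof.* If $h(v)\ge0$, then $V_S\ge V_0+h(v)-K$. So (5) gives $h(v)\le K+Z/2$ throughout the run, and
$$\Delta(v)\le\operatorname{dist}(v)\le2^{K+1}\kappa\epsilon\,e^{Z/2}.$$
The tail bound on $Z$ gives $\mathrm E[e^{Z/2};\,Z>\log(1/\delta)]\le2\sqrt\delta$. On the complementary event, $\Delta(v)\le\epsilon$. ∎

To use a whole profile, we group its levels. Put $\bar\kappa_i=2^{-i}\kappa_0$, and let $i_*$ be the largest $i$ with $\bar\kappa_i\ge\kappa_K$. Set
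$$k_i=\min\{k:\kappa_k\le\bar\kappa_i\}\quad(0\le i\le i_*),\qquad k_{i_*+1}=K+1,\qquad L_i=k_{i+1}-k_i.$$
Each $L_i\ge1$, because $\kappa_{k+1}\ge\kappa_k/2$. Since $\kappa_k>\bar\kappa_i/2$ for $k_i\le k<k_{i+1}$,
$$\sum_i\bar\kappa_i^2L_i\le4\sum_k\kappa_k^2.\tag{6}$$

**Corollary 2.** If the problem obeys a known profile, then $O(N)$ iterations suffice to find an $\epsilon$-optimal point with probability at least $1-\delta$.

*Proof.* For $i=i_*,\dots,0$, run ASSG-b from the previous output with parameters $(\bar\kappa_i,e_{k_i},L_i,2^{-i-1}\delta)$. Theorem 1 and a union bound give correctness. By (6), the cost is $O\big(\sum_i\bar\kappa_i^2(L_i+i+1+\log(1/\delta))\big)=O(N)$. ∎

## 5. A Variant without Knowledge of the Growth

If $\epsilon$, $\epsilon_0$ and $\delta$ are given, an unknown $\kappa$ can be handled by rerunning ASSG-b with doubling guesses. It is harder to serve every accuracy and confidence with one run, since dividing the iterations among the guesses multiplies the cost.

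We instead give every query to all guesses. Each guess bets that its own iterate is better than the query. The query is chosen so that the bets cancel, and consequently no guess can win often.

A *block* is a time interval $(aT,(a+1)T]$ with $T=2^p$, $p\ge2$ and $a\ge0$. Consider the balls that are centered at a query of the block and contain more than half of its queries. The *core* of the block is the average of the queries in a smallest such ball.

At the start of each block with $a\ge1$, we launch two *copies* for every choice of

- a starting point $v$, which is either $w_0$ or the core of the preceding block of length $T$;
- a power of two $q$ with $1\le q\le T/4$;
- a radius $r=2^j$, where $j$ is an integer and $|j|\le aT$.

The first copy is a *searcher*. It starts at level $k=0$ and runs $q$ consecutive stages Stage$(v,2^{k+1}r,T/q,1)$. On acceptance it sets $v\leftarrow\bar w$ and $k\leftarrow(k-1)^+$. On rejection it sets $k\leftarrow k+1$.

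The second copy is a *finisher*, which runs Stage$(v,2r,T,q)$ once.

A copy whose stage aborts is inactive for the remaining steps of that stage. Each copy has a rate $\beta=\ell\gamma=\sqrt{q/T}\le1/2$ and an initial weight
$$W=\frac1{a^2p^2q(1+|j|)^2}.$$
The initial weights of all copies ever launched sum to less than $20$.

> **Algorithm 3: ASSG-m$(w_0)$.** At time $t=1,2,\dots$:
>
> 1. Let $x^i,D^i,\beta^i,W^i$ be the current iterate, radius, rate and weight of active copy $i$. Query
> $$w_t=\arg\min_{w\in\mathbb R^d}\sum_iW^i\beta^i\sqrt{(D^i)^2+\|w-x^i\|^2}.$$
> If no copy is active, query $w_0$.
> 2. Multiply each active weight $W^i$ by $1+\beta^i\langle g_t,w_t-x^i\rangle/\sqrt{(D^i)^2+\|w_t-x^i\|^2}$. Then pass $(w_t,g_t)$ to every active copy.
> 3. Output $\widehat w_t$, the core of the last completed block of the form $(T,2T]$, or $w_0$ if there is none.

**Theorem 2.** Suppose Assumption 1 holds and $\mathcal K_*=\{w_*\}$. Take any $\epsilon$, any $\delta\in(0,1)$, and any profile that the problem obeys. Put $J=4+K+\log_2\kappa_0+|\log_2\epsilon_0|$. There is an absolute constant $C$ such that
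$$\Pr\big(\Delta(\widehat w_t)>\epsilon\big)\le\delta\qquad\text{for every }t\ge C\big(N+\kappa_0^2\log J+J\big).$$

**Remark:** If (2) holds globally with $\theta<1$, the bound is $O(\epsilon^{-2(1-\theta)}(\log(1/\delta)+\log\log(1/\epsilon)))$ as $\epsilon\to0$. The theorem counts oracle calls. Step 1 is a convex problem involving $O(t\log^2t)$ points, so it costs more than an SSG update.

The proof uses two lemmas.

**Lemma 3.** Every query lies in $\mathcal K$, and no weight ever exceeds $20$. A stage with payoff $P$ multiplies the weight of its copy by at least $e^{\ell(P-1)}$.

*Proof.* The optimality condition in Step 1 is
$$\sum_iW^i\beta^i\frac{w_t-x^i}{\sqrt{(D^i)^2+\|w_t-x^i\|^2}}=0.$$
It shows that $w_t$ is a convex combination of the $x^i$. Its inner product with $g_t$ shows that Step 2 preserves the total weight.

The factor in Step 2 equals $1+\ell(P_t-P_{t-1})$ and lies in $[1-\beta,1+\beta]$, so weights stay positive. The last claim follows from $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $n\beta^2=\ell$. ∎

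We also use a simple property of the core.

(★) *If more than half of the queries of a block lie within $r$ of $w_*$, then all queries averaged in its core lie within $5r$ of $w_*$.*

Indeed, the chosen ball has radius at most $2r$, and it contains a query within $r$ of $w_*$.

**Lemma 4.** Let $\mathcal K_*=\{w_*\}$. Consider a copy with parameters $(v,q,r)$ on a block of length $T$. Suppose that its initial weight is at least $20e^{-q}$, that $T\ge C_0\kappa^2q$, and that $\operatorname{dist}(w)\le\max\{r,\kappa\Delta(w)\}$ on $\mathcal K$. Each statement below holds with probability at least $1-e^{-q}$, given the past.

- **(a)** If the copy is a searcher and $\operatorname{dist}(v)\le2^{q/8}r$, then at least $0.54T$ queries of the block lie within $r$ of $w_*$.
- **(b)** If the copy is a finisher and $\operatorname{dist}(v)\le2r$, then the core of the block has gap at most $r/(8\kappa)$.

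*Proof.* All stages of the copy are valid for $\kappa$. By Lemma 3, the logarithm of its weight increases by at most $q$ in total.

(a) The abort rule ensures that every stage has $P-1\ge-42A$. If $E_1$ stages have $P>A^2/4$, then
$$E_1A^2/5-42Aq\le q,$$
so $E_1\le q/1000$. The probability that at least $q/400$ stages are unlucky is at most $2^qe^{-2q}\le e^{-q}$. Outside this event, the number $E$ of irregular stages is at most $0.0035q$.

Let $h$ be the least $j\ge0$ with $\operatorname{dist}(v)\le2^{j+1}r$, and put $V=2\max\{k,h\}-k$. Initially $V\le q/4$. By Lemma 2(a) and (c), a regular stage gives $V'\le(V-1)^+$. Any stage raises $\max\{k,h\}$ by at most $20$, and so gives $V'\le V+41$.

Consequently, at most $q/4+41E$ regular stages start with $V\ge1$. At least $3q/4-42E\ge0.6q$ stages are regular and start with $V=0$, that is, with $D=2r\ge\operatorname{dist}(v)$. By Lemma 2(c), at least $90\%$ of the queries in each of these stages lie within $r$ of $w_*$.

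(b) Here $q(P-1)\le q$, so $P\le2$ and the stage is regular unless it is unlucky. Suppose it is regular. By Lemma 2(c) and (★), the core averages more than $T/2$ queries, each with $\omega_t\ge1/(2A)$. Convexity and Lemma 2(b) bound its gap by
$$\frac{4A}T\cdot\frac{2rT}{40A^2\kappa}\le\frac r{8\kappa}.\qquad∎$$

*Proof of Theorem 2.* The output is the core of a block $(T,2T]$ with $T>t/4$. We use the groups defined before (6).

Let $r_k$ be the least power of two with $r_k\ge\kappa_ke_k$. Then $r_k\le r_{k+1}\le2r_k$ and $|\log_2r_k|\le J-3$. For $k\ge k_i$, Lemma 1 gives
$$\operatorname{dist}(w)\le\max\{r_k,\bar\kappa_i\Delta(w)\}.$$

Put $T_i=2^{-i-10}T$, and let $q_i$ be the largest power of two with $C_0\bar\kappa_i^2q_i\le T_i$. Then $q_i=2^iq_0$. By increasing $C$, we can make $q_0$ exceed any fixed multiple of $\log J+\log(1/\delta)$.

We will use searchers with parameter $q_i$ and radii $r_k$ on blocks of length $T_i$ inside $(T/64,T]$. We will also use one finisher on $(T,2T]$, with parameter $q_0$ and radius $4r_0$. These copies exist because $T/64\ge J$. They have $a\le2^{i+10}$ and $p\le\log_2T=O(J+\log q_0)$. For large $C$, their initial weights therefore satisfy
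$$\log(20/W)=O(1+i+\log q_0+\log J)\le q_i.$$

We apply Lemma 4 at most once per block, with parameters fixed in advance. The total failure probability is at most
$$e^{-q_0}+\sum_i2^{i+10}e^{-q_i}\le\delta.$$
Assume from now on that no application fails.

Call a block *$k$-good* if at least $54\%$ of its queries lie within $r_k$ of $w_*$. Suppose a block of length $T_i$ is $k'$-good, where $k'\ge k_i$. Put $k=\max\{k_i,k'-q_i/16\}$. By (★), its core is within $5r_{k'}\le2^{q_i/8}r_k$ of $w_*$. By Lemma 4(a), the next block is $k$-good.

Set $t_{i_*+1}=T/64$ and $t_i=t_{i+1}+T_i(3+16L_i/q_i)$. We claim that every block of length $T_i$ inside $(t_i,T]$ is $k_i$-good, and argue by downward induction on $i$.

- For $i=i_*$, the block starting at $T/64$ is $K$-good. This follows from Lemma 4(a) for the searcher started at $w_0$, since $\operatorname{dist}(w_0)\le r_K$.
- For $i<i_*$, the first block of length $T_i$ starting at or after $t_{i+1}$ consists of two $k_{i+1}$-good blocks. It is therefore $k_{i+1}$-good.

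In both cases, the level falls by $q_i/16$ per block until it reaches $k_i$, and then stays there. This proves the claim.

Since $T_i/q_i\le2C_0\bar\kappa_i^2$, inequality (6) gives
$$t_0\le\frac T{64}+\frac{6T}{1024}+128C_0N\le\frac T{32}.$$
Thus a fraction of at least $0.54\cdot31/32>1/2$ of the queries in $(0,T]$ lie within $r_0$ of $w_*$. The core of this block is within $5r_0$ of $w_*$. Lemma 4(b), with $r=4r_0\le8\kappa_0\epsilon$, gives $\Delta(\widehat w_t)\le\epsilon$. ∎

**Corollary 3.** Suppose the solution is unique and (2) holds with $\theta=1$. There is an absolute constant $c_1>0$ such that, almost surely, $\Delta(\widehat w_t)\le\epsilon_0e^{-c_1t/\kappa^2}$ for all large $t$. If $\mathcal K$ is bounded, then also $\mathrm E\,\Delta(\widehat w_t)=O(e^{-c_1t/\kappa^2})$.

*Proof.* The constant profile $\kappa$ applies at every accuracy. For large $t$, Theorem 2 allows both $K$ and $\log(1/\delta)$ to be small constant multiples of $t/\kappa^2$. The first claim follows from the Borel–Cantelli lemma. For the second, bound the gap on the failure event by the diameter of $\mathcal K$. ∎

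## 6. Lower Bounds

Our hard problems have $\mathcal K=\mathbb R$ and $w_0=0$. Given a nondecreasing step function $s:\mathbb R\to[-\frac12,\frac12]$, take $\xi$ uniform on $[-1,1]$ and set
$$f(w;\xi)=\int_0^w\operatorname{sign}(s(z)-\xi)\,dz,\qquad\partial f(w;\xi)=\operatorname{sign}(s(w)-\xi),\tag{7}$$
where $\operatorname{sign}(0)=1$. Each loss is convex, piecewise linear and $1$-Lipschitz. The answer at $w$ is a random sign with mean $s(w)$, and $F(w)=\int_0^ws$. Throughout this section, $\epsilon_0=2^K\epsilon$ and $K\ge3$.

### 6.1 Arbitrary methods

**Theorem 3.** Fix a profile with $\kappa_K\ge64$, and let $\delta\le1/8$. Suppose a possibly randomized method uses at most $T$ iterations. Suppose it finds an $\epsilon$-optimal point with probability at least $1-\delta$ on every problem (7) that satisfies Assumption 1 and obeys the profile. Then $T=\Omega(N)$.

**Remark:** Together with Corollary 2, this shows that the minimax complexity is $\Theta(N)$. For a constant profile, the hard problems have $\Delta(w)=32|w-w_*|/\kappa$. They satisfy (2) whenever $\kappa=c/\epsilon^{1-\theta}$. Hence Theorem 1 is optimal under the LGC for every $\theta$, and the term $\kappa^2K$ is unavoidable when growth is only local. The proof is in Appendix B.

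### 6.2 Linear methods

Call a method *linear* if its output is $b_0+\sum_{t=1}^Tb_tg_t$, with coefficients fixed in advance. The coefficients may depend on $\kappa,\epsilon,\epsilon_0$ and $\delta$, and the queries are unrestricted. On $\mathcal K=\mathbb R$, this class contains the methods ASSG-r and ASSG-s of Xu et al. (2016), together with their restarted forms.

**Theorem 4.** Let $\kappa\ge4$ and $\delta\le10^{-4}$. Consider the two problems (7) with $\Delta(w)=|w-w_*|/\kappa$ and $w_*=\pm\kappa\epsilon_0$. If a linear method is $\epsilon$-optimal with probability at least $1-\delta$ on both, then
$$T\ge\frac{\kappa^2K'}{10}\log\frac{K'}{1872\,\delta}=\Omega\big(\kappa^2K\log(K/\delta)\big),\qquad K'=\Big\lfloor\frac{K-1}2\Big\rfloor.$$
Moreover, every linear method has expected error at least $\epsilon_0\exp(-O(1+\sqrt T/\kappa))$ on one of the two problems.

**Remark:** The bound has the same order as (3), including the factor $\log K$. With Corollary 1, it shows that linear convergence in expectation is possible, but not by a linear method.

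*Proof.* Put $\mu=1/\kappa$, $r=\kappa\epsilon$, and
$$\Lambda_t=\sum_{j>t}|b_j|,\qquad Z_t=b_0+\sum_{j\le t}b_jg_j-w_*.$$
The method fails exactly when $|Z_T|>r$. We use two facts.

(i) Let $X_j$ be independent signs with mean $\nu$, where $|\nu|\le1/2$. Then any sum $Y=\sum_j\alpha_j(X_j-\nu)$ satisfies $\Pr(Y\ge0)\ge1/12$. Indeed, each summand has kurtosis $(1+3\nu^2)/(1-\nu^2)\le3$, so $\mathrm EY^4\le3(\mathrm EY^2)^2$. The inequalities of Hölder and Cauchy–Schwarz then give
$$\mathrm EY^2/3\le(\mathrm E|Y|)^2=4(\mathrm EY^+)^2\le4\,\mathrm EY^2\,\Pr(Y\ge0).$$

(ii) Given the past at time $t$ and a sign $\varsigma$, there are independent signs $X_j$ with mean $-\mu$ such that $\varsigma b_jg_j\ge|b_j|X_j$ for all $j>t$. This follows from
$$\operatorname{sign}(-\mu-\xi_j)\le g_j\le\operatorname{sign}(\mu-\xi_j).$$

Call time $t$ *lost* if $|Z_t|>r+\mu\Lambda_t$. Apply (i) and (ii) at the first lost time, with $\varsigma=\operatorname{sign}Z_t$. They show that the method then fails with conditional probability at least $1/12$. Therefore
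$$\Pr(\text{some time is lost})\le12\delta.\tag{8}$$
In particular, time $0$ is lost in neither problem. This gives $\mu\Lambda_0\ge(2^K-1)r\ge2^{K-1}r$.

Now suppose that $t<t'$, $\mu\Lambda_t>2r$ and $\Lambda_{t'}\le\Lambda_t/2$. By (ii), time $t'$ is lost whenever
$$\sum_{t<j\le t'}|b_j|X_j\ge2\mu(\Lambda_t-\Lambda_{t'}),$$
because the right side is at least $\mu\Lambda_t>r+\mu\Lambda_{t'}$. If the $X_j$ had mean $2\mu$, this event would have probability at least $1/12$ by (i). Under their actual law, the likelihood ratio for this change has second moment
$$\Big(1+\frac{9\mu^2}{1-\mu^2}\Big)^{t'-t}\le e^{10\mu^2(t'-t)}.$$
By Cauchy–Schwarz,
$$\Pr(t'\text{ is lost}\mid\text{past at time }t)\ge e^{-10\mu^2(t'-t)}/144.\tag{9}$$
For $t'=t+1$, this would contradict (8). Hence $\Lambda_{t+1}>\Lambda_t/2$ whenever $\mu\Lambda_t>2r$.

Let $t_0=0$, and let $t_i$ be the first time with $\Lambda_{t_i}\le\Lambda_{t_{i-1}}/2$. If $\mu\Lambda_{t_{i-1}}\ge4r$, the preceding observation gives $\Lambda_{t_i}>\Lambda_{t_{i-1}}/4$. By induction, (9) applies to $(t_{i-1},t_i)$ for all $i\le K'$.

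Write $p_i$ for the resulting lower bounds. By (8), $\prod_i(1-p_i)\ge1-12\delta$, and so $\sum_ip_i\le13\delta$. Since $t_{K'}\le T$, Jensen's inequality gives
$$K'e^{-10\mu^2T/K'}/144\le13\delta.$$
This proves the first claim.

Finally, suppose the expected error is at most $4^{-K}\epsilon_0$ on both problems, for some $K\ge14$. Markov's inequality gives the hypothesis with $\epsilon=2^{-K}\epsilon_0$ and $\delta=2^{-K}$. Hence $T=\Omega(\kappa^2K^2)$, which proves the second claim. ∎

## 7. Applications in Risk Minimization

Consider a regularized empirical risk, sampled one example at a time. In this section, $c$ and $G$ are treated as constants.

**Piecewise linear problems.** The hinge or absolute loss with an $\ell_1$ or $\ell_\infty$ regularizer satisfies (2) with $\theta=1$ (Yang and Lin, 2018). Theorem 1 replaces the product $\log(\epsilon_0/\epsilon)\log(1/\delta)$ of Xu et al. (2016) by a sum. Corollary 1 lowers the cost of expected error $\epsilon$ from $O(\log^2(1/\epsilon))$ to $O(\log(1/\epsilon))$. Neither result needs a full pass over the data or a common minimizer of the losses.

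**Piecewise quadratic problems.** The Huber loss with an $\ell_1$ regularizer satisfies $\operatorname{dist}(w)\le c(\Delta(w)+\Delta(w)^{1/2})$ everywhere (Li, 2013). It therefore obeys the profile $\kappa_k=\max\{1,c(1+e_k^{-1/2})\}$. For $\epsilon\le1$ and $\delta\le1/2$, Corollary 2 gives complexity $O(\log(\epsilon_0/\epsilon)+\log(1/\delta)/\epsilon)$.

When the solution is unique, ASSG-m handles both families without being told $c$ or the family.

## 8. Conclusion

Letting the radius grow back turns the product in (3) into a sum, and the resulting complexity (4) is optimal. It also gives linear convergence in expectation on sharp problems, which no linear method achieves. Our guarantee without knowledge of the parameters requires a unique solution and contains the additional term $\kappa_0^2\log J+J$. We have not determined whether these restrictions are necessary. The results concern oracle complexity, and practical versions would need much smaller constants.

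## Appendix A. Proof of Lemma 2

Let $\tau\le n$ be the last step performed, and let $u$ be the solution closest to $v$. Put
$$y_t=\|x_t-u\|/D,\qquad y=y_1,\qquad X_t=\frac{\gamma\omega_t}D\langle g_t,w_t-u\rangle.$$
Since projection is nonexpansive,
$$\tfrac12y_{t+1}^2\le\tfrac12y_t^2-X_t+(P_t-P_{t-1})+\tfrac12\gamma^2.$$
By convexity, $\mathrm E[X_t\mid\text{past}]\ge\gamma\omega_t\Delta(w_t)/D$.

For $t\le\tau$, we have $y_t\le y+A$ and $\omega_t\|w_t-x_t\|\le D$. Hence $|X_t|\le\gamma(1+y+A)$. Declare the stage unlucky if
$$\sum_{t\le\tau}\big(\mathrm E[X_t\mid\text{past}]-X_t\big)>40(1+y+A).$$
Each increment lies in a predictable interval of length $2\gamma(1+y+A)$, and $n\gamma^2=1/\ell$. The Azuma–Hoeffding inequality bounds the probability of this event by $e^{-800\ell}$.

Now assume that the stage is regular, and write $S=\sum_{t\le\tau}\omega_t\Delta(w_t)$. Summing the one-step inequality gives
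$$\tfrac12y_{\tau+1}^2+\frac\gamma DS\le\tfrac12y^2+P+\tfrac12+40(1+y+A).\tag{10}$$
Validity gives
$$1/\gamma=n\sqrt{\ell/n}\le\frac n{20A^4\kappa}.\tag{11}$$

**(a)** On acceptance, $y_{n+1}\ge y-A$, so $y^2-y_{n+1}^2\le2Ay$. Then (10) and $P\le A^2/4$ give $\gamma S/D\le A^2(1+y)/2$. Acceptance also gives $\Omega\ge n/(4A)$ and $Dy\le AD+\operatorname{dist}(\bar w)$. By convexity and (11),
$$\Delta(\bar w)\le\frac S\Omega\le\frac{D(1+y)}{10A\kappa}\le\frac{2D+\operatorname{dist}(\bar w)}{10\kappa}.$$
If $\operatorname{dist}(\bar w)>D/2$, validity gives $\operatorname{dist}(\bar w)\le\kappa\Delta(\bar w)$. The display then forces $\operatorname{dist}(\bar w)\le2D/9$, a contradiction. Thus $\operatorname{dist}(\bar w)\le D/2$, and the bound on $\Delta(\bar w)$ follows from the display.

**(b)** If $y\le1$, the right side of (10) is at most $P+41A$. The left side is nonnegative, so $P\ge-41A$. Also,
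$$P+41A\le(A-1)^2/2,$$
so $y_{\tau+1}\le A-1$ and $\|x_{\tau+1}-v\|\le AD$. Neither abort condition holds at time $\tau$, so the stage completes. Finally, $\gamma S/D\le A^2/2$, and (11) gives the bound on $S$.

**(c)** Put $z_t=\|w_t-w_*\|/D$. Since $y_t\le A+1$, we have $\omega_t\ge1/(A+2+z_t)$. This is at least $1/(2A)$ when $z_t\le5/2$.

When $z_t>1/2$, validity gives
$$\omega_t\Delta(w_t)\ge\frac{Dz_t}{\kappa(A+2+z_t)}\ge\frac D{3A\kappa}.$$
By (b), fewer than $n/10$ queries are of this kind. Hence $\Omega\ge0.9n/(2A)\ge n/(4A)$, and $\Delta(\bar w)\le S/\Omega\le D/(10A\kappa)$. Validity now gives $\|\bar w-w_*\|\le D/2$. Therefore $\|\bar w-v\|\le3D/2$, and the stage accepts. ∎

## Appendix B. Proof of Theorem 3

**The family.** Put $R_k=\kappa_ke_k$, so that $R_k\le R_{k+1}\le2R_k$. For $i\ge0$, define
$$\rho_i=4^{i-2}R_0,\qquad k(i)=\max\{k\le K:R_k<\rho_{i+1}\},\qquad\nu_i=32/\kappa_{k(i)},$$
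where the maximum of the empty set is $0$. The slopes $\nu_i$ are nondecreasing, eventually constant, and at most $1/2$. Since $k(0)=k(1)=0$, we have $\nu_0\rho_0=2\epsilon$ and $\nu_1\rho_1=8\epsilon\le\epsilon_0$. Let $m\ge1$ be the largest index with $\nu_m\rho_m\le\epsilon_0$.

For $i\ge m$, let $Q_i=[-\rho_i,\rho_i)$. Given $\sigma\in\{-1,1\}^m$, define the smaller intervals for $i=m,\dots,1$ as follows. The half-open interval $Q_{i-1}$ has half-length $\rho_{i-1}$, and its center is that of $Q_i$ shifted by $\sigma_i\rho_i/2$. Let $w_*$ be the center of $Q_0$. In (7), take
$$s(w)=\nu_{\min\{i:\,w\in Q_i\}}\operatorname{sign}(w-w_*).$$

We have $\Delta(0)\le\nu_m\rho_m\le\epsilon_0$. To check the profile at level $k$, choose $i\ge2$ with $\rho_i\le R_k<\rho_{i+1}$. Then $\nu_i\ge32/\kappa_k$, and points farther than $\rho_i/2$ from $w_*$ lie outside $Q_{i-1}$. Hence $|w-w_*|>R_k$ implies $\Delta(w)\ge\nu_iR_k/2>e_k$, as required.

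Since $\nu_0\rho_0=2\epsilon$, every $\epsilon$-optimal point lies in $Q_0$. Such a point therefore determines $\sigma$.

**Comparison with the profile.** Let $1\le i\le m$ and $k(i)<k\le k(i+1)$. Then $R_k<\rho_{i+2}$, while $R_{k(i)}\ge R_{k(i)+1}/2\ge\rho_{i+1}/2$. Thus
$$\kappa_k\le8\cdot2^{k(i)-k}\kappa_{k(i)}.$$
Together with $\kappa_0=\kappa_{k(1)}$, this controls all levels up to $k(m+1)$.

If $k=k(m+1)<K$, the same reasoning gives $R_k\ge2\rho_{m+1}$. Then $\epsilon_0<\nu_{m+1}\rho_{m+1}\le16e_k$. So at most three levels remain, and their entries are at most $\kappa_{k(m)}$. Consequently,
$$\sum_{k=0}^K\kappa_k^2=O\Big(\sum_{i=1}^m\nu_i^{-2}\Big).\tag{12}$$

**Information per query.** Draw $\sigma$ uniformly. Let $H_t$ be the history before the $t$-th answer, including the random seed of the method. Write $\sigma_{>i}=(\sigma_{i+1},\dots,\sigma_m)$, and put
$$M_i=\mathrm E[s(w_t)\mid H_t,\sigma_{>i}],\qquad d_i=\mathrm E(M_{i-1}-M_i)^2.$$
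The Kullback–Leibler divergence between signs with means $a,b\in[-\frac12,\frac12]$ is at most $(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. The conditional mutual information therefore satisfies
$$\mathrm{MI}(\sigma_i;g_t\mid H_t,\sigma_{>i})\le\tfrac43d_i.$$

Both $Q_l$ and the values of $s$ outside $Q_l$ are determined by $\sigma_{>l}$. By orthogonality of martingale increments,
$$\sum_{i\le l}d_i=\mathrm E(M_0-M_l)^2\le\mathrm E\big[s(w_t)^2\,\mathbf 1\{w_t\in Q_l\}\big].$$
Let $\alpha_l=\nu_l^{-2}-\nu_{l+1}^{-2}\ge0$ for $1\le l<m$, and let $\alpha_m=\nu_m^{-2}$. Then
$$\sum_{i=1}^m\nu_i^{-2}d_i=\sum_{l=1}^m\alpha_l\sum_{i\le l}d_i\le\mathrm E\Big[s(w_t)^2\sum_{l=1}^m\alpha_l\mathbf 1\{w_t\in Q_l\}\Big]\le1.$$
For the last step, suppose $w_t\in Q_m$ and let $l\ge1$ be least with $w_t\in Q_l$. The inner sum telescopes to $\nu_l^{-2}$, and $|s(w_t)|\le\nu_l$.

Summing over $t$ with the chain rule gives
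$$\sum_{i=1}^m\nu_i^{-2}\,\mathrm{MI}(\sigma_i;H_{T+1}\mid\sigma_{>i})\le\tfrac43T.$$
Each $\sigma_i$ is recovered with probability at least $7/8$. By Fano's inequality, each information term is at least $0.3$. With (12), this gives $T=\Omega(\sum_k\kappa_k^2)$.

**The confidence term.** Take two strings that differ only in $\sigma_1$. Their functions $s$ differ by at most $2\nu_1$, so the laws of their histories have divergence at most $\frac{16}3\nu_1^2T$. The method distinguishes them with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality gives
$$2\delta\ge\tfrac12\exp\big(-\tfrac{16}3\nu_1^2T\big).$$
Since $\nu_1=32/\kappa_0$ and $\delta\le1/8$, we obtain $T=\Omega(\kappa_0^2\log(1/\delta))$. ∎
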